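\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Bh}{\mathrm{Bh}}
\DeclareMathOperator{\Var}{Var}

\title{Off by a Log: Sharp Self-concordance of Exponential Families,\\ with an Application to Bandits}
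\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the self-concordance parameter of a natural exponential family with a subexponential base can grow. At distance $\delta$ from the boundary of the parameter interval, the worst case is $(3\log\frac1\delta+\log\log\frac1\delta+O(1))/\delta$. This improves the $O(\delta^{-2})$ bound of Liu, Ayoub, Sentenac, Tan and Szepesv\'ari, and shows that the rate $1/\delta$ of the classical examples fails in general. We also find the sharp leading constant for subgaussian bases, and extend both upper bounds to multi-parameter families with the same leading constants and no dependence on the dimension. For $d$-dimensional generalized linear bandits we obtain a variance-dependent regret bound with additive term $\tilde O(d^2\delta^{-3})$, without knowledge of $\delta$, and we prove that this term is optimal up to logarithmic factors.
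\end{abstract}

\section{Introduction}
Natural exponential families (NEFs) \cite{Mor82,Bro86} supply the response distributions of generalized linear models. Such a family is self-concordant when its third central moment is bounded by a multiple of its variance, and the multiple is called the stretch factor. The main theorem of Liu et al.\ \cite{LAS24} says that a subexponential base distribution has stretch factor $O(\delta^{-2})$ at distance $\delta$ from the boundary of the parameter interval. They ask whether this order can be improved, whether there is a matching lower bound, and what happens in other exponential families. We answer these questions through three contributions:
\begin{enumerate}
\item We show that the worst-case stretch factor of a subexponential NEF is
\[
\frac{3\log(1/\delta)+\log\log(1/\delta)+O(1)}{\delta}
\]
(Theorems~\ref{thm:ub} and~\ref{thm:lb}). For a $\tau$-subgaussian base we prove the bound $2\tau^2|u|+O(1)$ at parameter $u$, and show that the constant $2$ is optimal (Theorem~\ref{thm:sg}).
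\item We prove dimension-free bounds for multi-parameter families, with the same leading constants $3$ and $2$ (Theorem~\ref{thm:multi}).
\item For generalized linear bandits with a subexponential base, we show that the worst-case additive term in the regret is $d^2\delta^{-3}$ up to logarithmic factors (Theorems~\ref{thm:regret} and~\ref{thm:regretlb}).
\end{enumerate}

The form of self-concordance used here goes back to Bach's analysis of logistic regression \cite{Bac10}; see \cite{ST19} for the general theory. It holds with a constant stretch factor when the base has bounded support \cite{SDBS24}. For log-concave bases, in any dimension, the third derivative of the log-partition function can be bounded in terms of the second by comparing moments \cite{BE15,Kat23}. When only tail bounds are assumed, the best results we know of are those of \cite{LAS24}. They concern one parameter, and give the order $\delta^{-2}$ for subexponential bases and the tight order $|u|$ for subgaussian ones.

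In generalized linear bandits (GLBs) \cite{FCGS10}, self-concordance yields regret bounds whose leading term scales with the standard deviation of the optimal arm's reward. This was developed for logistic rewards in \cite{FACF20,AFC21} and for wider classes in \cite{LAS24,LYJ24}. Lee, Yun and Jun \cite{LYJ24} remove the stretch factor from the leading term. Later work treats one-pass algorithms \cite{ZXZS25}, corruptions and lower bounds for the leading term \cite{KLY26}, and Thompson sampling \cite{PAJ26}. These guarantees involve the stretch factor and the extreme variances over a parameter set fixed in advance. We bound these quantities, let the parameter set reach the boundary, and show that the resulting additive term is necessary.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sc} states the self-concordance results and sketches the main argument. Section~\ref{sec:glb} treats bandits. Complete proofs are in the appendices.

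\section{Preliminaries}\label{sec:prelim}
This section recalls the facts about NEFs that we need and introduces the example behind our lower bounds.

\subsection{Notation}
Dots denote derivatives of functions of one variable, and $\cU^\circ$ is the interior of $\cU$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $y_+=y\vee0$, $y_-=(-y)\vee0$, and $\II\{\cdot\}$ for an indicator. The Euclidean norm and inner product are $\|\cdot\|$ and $\ip\cdot\cdot$. Logarithms are natural. The notation $\tilde O$ hides logarithmic factors.

\subsection{Natural exponential families}
For a probability distribution $Q$ on $\R^k$, let
\[
M_Q(u)=\int e^{\ip uy}Q(dy),\qquad \psi_Q=\log M_Q,\qquad \cU_Q=\{u: M_Q(u)<\infty\}.
\]
The NEF with base $Q$ consists of the tilted distributions $Q_u(dy)=e^{\ip uy-\psi_Q(u)}Q(dy)$. The function $\psi_Q$ is convex, and it is smooth on $\cU_Q^\circ$. There its first three derivatives are the mean $\mu_Q(u)$, the covariance, and the third central moment of $Q_u$ \cite{Bro86}. We drop the subscript $Q$ when it is clear, and take $k=1$ unless stated otherwise. In that case $\dot\mu>0$ on $\cU_Q^\circ$ unless $Q$ is a point mass.

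\begin{example}[Laplace distributions with gaps]\label{ex:gap}
Let $Z$ have density $\frac12e^{-|y|}$, and let $S\subseteq[0,\infty)$ be a Borel set containing $[0,1]$. Write $Q^S$ for the law of $Y=Z\,\II\{|Z|\in S\}$. This law is symmetric, satisfies $\PP(\pm Y\ge t)\le e^{-t}$ for $t\ge0$, and has variance at least $\int_0^1y^2e^{-y}dy=2-5/e>1/7$. For $S=[0,\infty)$ it is the Laplace distribution, with $\psi(u)=-\log(1-u^2)$.
\end{example}

\section{Self-concordance of NEFs}\label{sec:sc}
We recall the definition and then consider subexponential, subgaussian and multi-parameter bases in turn.

\begin{definition}[Stretch function \cite{LAS24}]
A NEF is \emph{self-concordant} on $\cU\subseteq\cU_Q^\circ$ with \emph{stretch function} $\Gamma$ if $|\ddot\mu|\le\Gamma\dot\mu$ on $\cU$. When $Q$ is not a point mass, the smallest stretch function is $\Gamma_Q=|\ddot\mu|/\dot\mu$.
\end{definition}

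Thus $\Gamma_Q$ is the speed at which the logarithm of the variance changes. For the Laplace distribution, $\Gamma_Q(1-\delta)\sim2/\delta$ as $\delta\to0$.

\subsection{The sharp rate for a subexponential base}
We work under the tail assumption of \cite{LAS24}. Requiring $C_1,C_2\ge1$ loses nothing, since these constants can be increased, and a point mass has stretch function zero.

\begin{assumption}[Subexponential base]\label{ass:tail}
The variable $Y\sim Q$ has variance $\sigma^2>0$, and for some $c_1,c_2>0$ and $C_1,C_2\ge1$,
\[
\PP(Y-\E Y\ge t)\le C_1e^{-c_1t},\qquad \PP(\E Y-Y\ge t)\le C_2e^{-c_2t}\qquad\text{for all }t\ge0 .
\]
\end{assumption}

Put $\rho=\E|Y-\E Y|^3/\sigma^2$. Jensen's inequality and integration of the tails give $\sigma\le\rho\le6(C_1c_1^{-3}+C_2c_2^{-3})/\sigma^2$. For $u\in(-c_2,c_1)$, let $(c,C)=(c_1,C_1)$ if $u\ge0$ and $(c,C)=(c_2,C_2)$ otherwise, and define
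\begin{equation}\label{eq:ell}
\delta=c-|u|,\qquad \ell=\log\frac{Cc}{\sigma^2\delta^3}+10c\rho .
\end{equation}

\begin{theorem}\label{thm:ub}
Under Assumption~\ref{ass:tail}, for every $u\in(-c_2,c_1)$ we have $\ell\ge5$ and
\[
\Gamma_Q(u)\le\frac{\ell+\log\ell+3}{\delta}.
\]
\end{theorem}

The bound of \cite[Section~3.1]{LAS24} has leading term $3eCc/\delta^2$, whereas here it is $3\log(1/\delta)/\delta$. The Laplace distribution might suggest that the logarithm can be removed. The next result shows that even the iterated logarithm is needed. Let $\cP$ be the class of distributions satisfying Assumption~\ref{ass:tail} with $c_1=c_2=C_1=C_2=1$ and $\sigma^2\ge1/7$. It contains all the laws of Example~\ref{ex:gap}. Other common values of $c_1=c_2$ follow by scaling.

\begin{theorem}\label{thm:lb}
As $\delta\to0$,
\[
\sup_{Q\in\cP}\Gamma_Q(1-\delta)=\frac{3\log(1/\delta)+\log\log(1/\delta)+O(1)}{\delta}.
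\]
Moreover, there is a single $Q\in\cP$ with $\cU_Q=(-1,1)$ such that
\[
\limsup_{\delta\to0}\frac{\delta\,\Gamma_Q(1-\delta)-3\log(1/\delta)}{\log\log(1/\delta)}=1 .
\]
\end{theorem}

The proof of Theorem~\ref{thm:ub} also controls the variance and the average of the stretch function.

\begin{proposition}\label{prop:var}
Under Assumption~\ref{ass:tail}, for every $u\in(-c_2,c_1)$,
\[
\dot\mu(u)+(\mu(u)-\mu(0))^2\le\frac{\ell^2}{\delta^2},\qquad
\dot\mu(u)\ge\frac{3\sigma^2e^{-2c\rho}}{4(1+2Cc\sigma)},\qquad
\Big|\int_0^u\Gamma_Q(w)\,dw\Big|\le3\ell .
\]
\end{proposition}

The lower bound on the variance is uniform up to the boundary. The last inequality says that the rate $1/\delta$ does hold on average. In particular $\liminf_{\delta\to0}\delta\,\Gamma_Q(c_1-\delta)\le9$ for every fixed $Q$, so the limit superior in Theorem~\ref{thm:lb} cannot be replaced by a limit.

\paragraph{Proof sketch for Theorem~\ref{thm:ub}}
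Take $Q$ centered and $u\ge0$, and let $m=\mu(u)$. As in \cite{LAS24}, we compare the tail beyond a level $B$ with a fixed amount of mass near the origin. To obtain sharp constants we apply this comparison to a signed quantity.

\paragraph{Step 1: Writing the ratio as a difference of means}
Let $R$ be the probability distribution proportional to $(y-m)^2Q(dy)$. Then
\[
\ddot\mu(u)/\dot\mu(u)=\mu_R(u)-\mu_Q(u).
\]
Whatever the value of $m$, the density of $R$ with respect to $Q$ is at most $1+y^2/\sigma^2$. Hence at least half of the mass of $R$ lies in $[-4\rho,4\rho]$.

\paragraph{Step 2: Locating the means}
Both means are at least $-2\rho$, and $m$ is at most about $\log(1/\delta)/\delta$. The inequality $\mu_R(u)\le B$ is equivalent to $\int(y-B)(y-m)^2e^{uy}Q(dy)\le0$. The mass near the origin makes a negative contribution of order at least $B$. The tail makes a positive contribution of order at most $B^2e^{-\delta B}/\delta^2$. These balance when $\delta B=3\log(1/\delta)+\log\log(1/\delta)+O(1)$. Removing all mass between the bulk and $B$, as in Example~\ref{ex:gap}, makes the comparison tight. \hfill$\Box$

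\subsection{The sharp rate for a subgaussian base}
A distribution on $\R^k$ is \emph{$\tau$-subgaussian} if, after centering, $\psi_Q(w)\le\tau^2\|w\|^2/2$ for all $w$. For $k=1$, Liu et al.\ \cite[Section~3.2]{LAS24} show that $\Gamma_Q(u)=O(|u|)$ and that linear growth occurs. We identify the slope. Put
\[
q=\sqrt{1+2\log(3\tau^2/\sigma^2)} .
\]

\begin{theorem}\label{thm:sg}
If $Q$ is $\tau$-subgaussian on $\R$ with variance $\sigma^2>0$, then $\Gamma_Q(u)\le2\tau^2|u|+(2q+6)\tau$ for all $u\in\R$. For every $\tau>0$ there is a $\tau$-subgaussian $Q$ with $\limsup_{u\to\infty}\Gamma_Q(u)/u=2\tau^2$.
\end{theorem}

\subsection{Multi-parameter families}
Now let $Q$ be a distribution on $\R^k$. This covers every finite-dimensional exponential family in its canonical parametrization, by taking $Q$ to be the law of the sufficient statistic. The quantity that generalized self-concordance asks us to bound \cite{Bac10,ST19} is
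\[
\gamma_Q(u;h,v)=\frac{\nabla^3\psi_Q(u)[h,v,v]}{\nabla^2\psi_Q(u)[v,v]},\qquad h,v\ne0 .
\]
The interval $[-c_2,c_1]$ is replaced by a compact convex set $\cW$ with $0\in\cW^\circ$. Fix $\lambda\ge1$ with $-\cW\subseteq\lambda\cW$, so that $\lambda=1$ works for a symmetric set. For $u\in\cW^\circ$ and $h\neq0$, let
\[
\|h\|_u=\frac1{s_+}+\frac1{s_-},\qquad s_\pm=\max\{s\ge0:u\pm sh\in\cW\}.
\]
Up to a conventional factor, this is the infinitesimal form of the Hilbert metric of $\cW$.

\begin{theorem}\label{thm:multi}
Let $Y\sim Q$ take values in $\R^k$, and let $h,v\ne0$.
\begin{enumerate}[(i)]
\item Suppose that $\PP(\ip w{Y-\E Y}\ge t)\le Ce^{-t}$ for all $w\in\cW$ and $t\ge0$, where $C\ge1$. Suppose also that $\Var\ip wY\ge\sigma^2>0$ for all $w$ on the boundary of $\cW\cap(-\cW)$. Then, for $\delta\in(0,1]$ and $u\in(1-\delta)\cW$,
\[
|\gamma_Q(u;h,v)|\le(\bar\ell+3\log\bar\ell)\,\|h\|_u,\qquad
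\bar\ell=3\log\frac1\delta+3\lambda\log\big(8C(1+16/\sigma^2)\big).
\]
\item Suppose that $Q$ is $\tau$-subgaussian with covariance at least $\sigma^2I$, where $\sigma>0$. Then, for all $u\in\R^k$,
\[
|\gamma_Q(u;h,v)|\le\big(2\tau^2\|u\|+(2q+6)\tau\big)\|h\| .
\]
\end{enumerate}
\end{theorem}

The dimension $k$ appears in neither bound. By Theorems~\ref{thm:lb} and~\ref{thm:sg}, the coefficients of $\log(1/\delta)$ and $\tau^2\|u\|$ cannot be lowered, even for $k=1$.

\section{Generalized Linear Bandits}\label{sec:glb}
We use the preceding results to find the cost of learning when the arms have natural parameters close to the boundary.

\subsection{Bandit model}
The learner is given a base $Q$ satisfying Assumption~\ref{ass:tail}, the rates $c_1,c_2$, and a compact arm set $\cX$ that spans $\R^d$. In round $t$ it plays $X_t\in\cX$ and observes $Y_t$, whose law given the past and $X_t$ is $Q_{\ip{X_t}{\theta_\star}}$. The unknown $\theta_\star$ may be any point of the bounded open convex set
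\[
\Theta=\{\theta\in\R^d:-c_2<\ip x\theta<c_1\text{ for all }x\in\cX\}.
\]
With $u_\star=\max_{x\in\cX}\ip x{\theta_\star}$, the regret is
\[
\regret(T)=\sum_{t=1}^T\big(\mu(u_\star)-\mu(\ip{X_t}{\theta_\star})\big).
\]
The \emph{margin} of $\theta_\star$ is the distance from $\{\ip x{\theta_\star}:x\in\cX\}$ to $\{-c_2,c_1\}$. The learner is given no lower bound on it. The mean, the variance and the stretch factor may all be unbounded over the parameters that the learner has to consider.

\subsection{An optimistic algorithm and its regret}
Algorithm~\ref{alg} combines optimism with the likelihood mixtures of Robbins \cite{Rob70}. For such confidence sets in generalized linear models see \cite{LYJ24,CFKN25}. As in \cite{LYJ24}, we mix over the uniform distribution $\pi$ on $\Theta$. The likelihood before round $t$ is
\[
p_t(\theta)=\exp\sum_{s<t}\big(Y_s\ip{X_s}\theta-\psi(\ip{X_s}\theta)\big).
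\]
It is bounded on $\Theta$ because $\psi(u)\ge u\mu(0)$, so the sets $\cC_t$ below are nonempty.

\begin{algorithm}[ht]
\caption{Optimism with a likelihood mixture}\label{alg}
\begin{algorithmic}
\REQUIRE $\cX$, $\Theta$, $Q$ and a failure probability $\alpha\in(0,1)$
\FOR{$t=1,2,\dots$}
\STATE Set $\cC_t=\{\theta\in\Theta:p_t(\theta)\ge\frac\alpha3\int p_t\,d\pi\}$
\STATE Pick $(X_t,\theta_t)\in\cX\times\cC_t$ with $\ip{X_t}{\theta_t}\ge\sup_{(x,\theta)\in\cX\times\cC_t}\ip x\theta-t^{-2}$
\STATE Play $X_t$ and observe $Y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret upper bound]\label{thm:regret}
There are a universal constant $A_0$ and a constant $A\ge e$, depending only on $c_1,c_2,C_1,C_2$ and a lower bound on $\sigma$, with the following property. If $\theta_\star$ has margin at least $\delta\in(0,1]$, then for each $T\ge1$, with probability at least $1-\alpha$, Algorithm~\ref{alg} satisfies
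\[
\regret(T)\le A_0\,\iota\,d\sqrt{\dot\mu(u_\star)T}+A\,\iota^5\,\frac{d^2}{\delta^3},\qquad \iota=\log\frac{AT}{\alpha\delta}.
\]
\end{theorem}

To compare with earlier bounds, let $K$, $V$ and $\kappa$ be the suprema of $\Gamma_Q$, $\dot\mu$ and $1/\dot\mu$ over a compact parameter set with margin $\delta$. In the explicit bound of \cite{LAS24}, the $\sqrt T$ term carries a factor polynomial in $K$. The bound of \cite{LYJ24} has our leading term and an additive term of order $d^2KV\kappa$, up to logarithms, so the shape of Theorem~\ref{thm:regret} is due to them. The estimates $K=O(\delta^{-2})$ and $V=O(\delta^{-3})$ of \cite{LAS24} turn this into $d^2\kappa\delta^{-5}$. Theorem~\ref{thm:ub} and Proposition~\ref{prop:var} give $K=\tilde O(\delta^{-1})$, $V=\tilde O(\delta^{-2})$ and $\kappa=O(1)$. In addition, the margin in Theorem~\ref{thm:regret} is that of the true parameter alone. The resulting term cannot be improved.

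\begin{theorem}[Regret lower bound]\label{thm:regretlb}
There is a universal $\delta_0>0$ such that the following holds for all $\delta\in(0,\delta_0]$ and $d\ge1+64\log(1/\delta)$. Let $T=\lfloor(d-1)^2/(100\delta)^2\rfloor$. There are $Q\in\cP$ and a finite arm set spanning $\R^d$ such that, for every learner, some $\theta_\star$ with margin $\delta$ satisfies
\[
\PP\Big(\regret(T)\ge\frac{T\log(1/\delta)}{5\delta}\Big)\ge\frac12 .
\]
\end{theorem}

At this horizon the regret is of order at least $d^2\delta^{-3}$, while $d\sqrt{\dot\mu(u_\star)T}=\tilde O(d^2\delta^{-2})$ by Proposition~\ref{prop:var}. Among bounds that have this leading term and hold uniformly over $\cP$, the additive term of Theorem~\ref{thm:regret} is therefore optimal up to logarithmic factors.

\section{Conclusions and Future Work}
The worst-case stretch factor of a subexponential NEF exceeds that of the Laplace family by one logarithmic factor, and we have computed it to within $O(1/\delta)$. Writing the stretch factor as a difference of two tilted means also gives sharp leading constants for subgaussian and multi-parameter families.

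Some questions remain. We do not know the best coefficient of the iterated logarithm in Theorem~\ref{thm:multi}(i), which lies between $1$ and $3$. The logarithmic factors in the two regret bounds do not match. Finally, we make no claim that Algorithm~\ref{alg} is computationally efficient, and it would be useful to adapt to the margin with one-pass updates such as those of \cite{ZXZS25}.

\appendix

\section{Reweighting the base distribution}
Translating $Q$ adds a linear function to $\psi_Q$. This changes neither its higher derivatives, nor the likelihoods $p_t$, nor the regret. We therefore assume throughout the appendices that $Q$ is centered, so that $M_Q\ge1$ by Jensen's inequality.

\begin{lemma}\label{lem:rw}
Let $Q$ be centered on $\R^k$ with $0,u\in\cU_Q^\circ$. Let $v$ satisfy $\sigma_v^2:=\int\ip vy^2Q(dy)>0$, and set
\[
m=\ip v{\mu_Q(u)},\qquad R(dy)=\frac{(\ip vy-m)^2}{\sigma_v^2+m^2}\,Q(dy).
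\]
Then $R$ is a probability distribution, and
\begin{enumerate}[(a)]
\item $dR/dQ\le1+\ip vy^2/\sigma_v^2$;
\item $M_R(w)\le M_Q(w)+\big(M_Q(w+\eta v)+M_Q(w-\eta v)\big)/(\eta^2\sigma_v^2)$ for all $w\in\R^k$ and $\eta>0$;
\item $M_Q(u)\,\nabla^2\psi_Q(u)[v,v]=(\sigma_v^2+m^2)M_R(u)$ and $\gamma_Q(u;h,v)=\ip h{\mu_R(u)-\mu_Q(u)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The total mass is one because $Q$ is centered. Part (a) is the Cauchy--Schwarz inequality $(t-m)^2\le(\sigma_v^2+m^2)(t^2/\sigma_v^2+1)$. Part (b) follows from (a) and $t^2\le e^t+e^{-t}$. It shows that $\cU_Q^\circ\subseteq\cU_R^\circ$. The first identity in (c) is the definition of the variance under $Q_u$. It gives $R_u(dy)=(\ip vy-m)^2Q_u(dy)/\nabla^2\psi_Q(u)[v,v]$. Integrating $\ip h{y-\mu_Q(u)}$ against this measure gives the second identity.
\end{proof}

The measure $R$ depends on $u$. It is held fixed whenever we vary the argument of $\psi_R$ or $\mu_R$.

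\section{Proof of Theorem~\ref{thm:ub} and Proposition~\ref{prop:var}}
Reflecting $Q$ about the origin exchanges the two tails and replaces $u$ by $-u$. We may thus assume $0\le u<c=c_1$. Then $m=\mu(u)\ge0$. Let $Y\sim Q$. If $g$ is nondecreasing, locally absolutely continuous, and zero on $(-\infty,0]$, Tonelli's theorem gives
\begin{equation}\label{eq:tail}
\E g(Y)=\int_0^\infty\dot g(t)\PP(Y\ge t)\,dt\le C\int_0^\infty\dot g(t)e^{-ct}dt=Cc\int_0^\infty g(y)e^{-cy}dy .
\end{equation}
Put $z_0=\log(Cc/\delta)\ge0$. Since $\sigma\delta\le c\rho$, we have $\ell\ge z_0+10c\rho-2\log(c\rho)$. The inequalities $\log t\le t-1$ and $10t-2\log t\ge2+2\log5$ then give
\begin{equation}\label{eq:ellbig}
\ell\ge z_0+2+8c\rho\qquad\text{and}\qquad\ell\ge5 .
\end{equation}
Let $R$ be the distribution of Lemma~\ref{lem:rw} with $v=1$. By part (a) of that lemma,
\begin{equation}\label{eq:R1}
\int|y|\,R(dy)\le\sigma+\rho\le2\rho .
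\end{equation}

\begin{lemma}\label{lem:second}
Let $s=(\int y^2Q_u(dy))^{1/2}$. Then $s+2\rho\le\ell/\delta$.
\end{lemma}
\begin{proof}
With $B_0=z_0/\delta$ we have $y^2\le y_-^2+B_0^2+(y_+^2-B_0^2)_+$. The first term has $Q_u$-integral at most $\sigma^2$, because $e^{uy}\le1\le M_Q(u)$ for $y\le0$. By \eqref{eq:tail} and $M_Q(u)\ge1$, the last term has $Q_u$-integral at most
\[
Cc\int_{B_0}^\infty(y^2-B_0^2)e^{-\delta y}dy=Cc\,e^{-z_0}\frac{2z_0+2}{\delta^3}=\frac{2z_0+2}{\delta^2}.
\]
Hence $s^2\le\sigma^2+(z_0+2)^2/\delta^2$. It follows that $s+2\rho\le(z_0+2+3c\rho)/\delta$, and \eqref{eq:ellbig} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Write $\gamma(u)=\ddot\mu(u)/\dot\mu(u)=\mu_R(u)-m$. Since $\mu_R$ is nondecreasing, \eqref{eq:R1} gives $\mu_R(u)\ge\mu_R(0)\ge-2\rho$. As $m\le s$, Lemma~\ref{lem:second} yields
\begin{equation}\label{eq:gammalow}
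\gamma(u)\ge-2\rho-\mu(u)\ge-\ell/\delta .
\end{equation}
For the other direction, let $z=\ell+\log\ell+3$ and $B=z/\delta$. Then $B\ge m$ by Lemma~\ref{lem:second}, and $B\ge8\rho$ by \eqref{eq:ellbig}. It suffices to prove $\mu_R(u)\le B$. This is equivalent to $I_+\le I_-$, where
\[
I_\pm=\int(y-B)_\pm(y-m)^2e^{uy}Q(dy).
\]
By \eqref{eq:R1} and Markov's inequality, $R([-4\rho,4\rho])\ge1/2$. On this interval $(y-B)_-\ge B/2$ and $e^{uy}\ge e^{-4c\rho}$. Therefore
\[
I_-\ge\tfrac14(\sigma^2+m^2)Be^{-4c\rho}\ge\tfrac14\sigma^2Be^{-4c\rho}.
\]
For $y\ge B$ we have $(y-m)^2\le y^2$. By \eqref{eq:tail} and the definition \eqref{eq:ell} of $\ell$,
\[
I_+\le Cc\int_B^\infty(y-B)y^2e^{-\delta y}dy
=Cc\,e^{-z}\,\frac{z^2+4z+6}{\delta^4}
=\sigma^2Be^{-10c\rho}\,\frac{z+4+6/z}{e^3\ell}.
\]
Since $\ell\ge5$, we have $z+4+6/z\le\ell+\log\ell+8\le3\ell$. As $3/e^3<1/4$, we conclude that $I_+\le I_-$.
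\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
The first inequality follows from Lemma~\ref{lem:second}, since $s^2=\dot\mu(u)+m^2$.

The second is clear if $\dot\mu(u)\ge\sigma^2$. Otherwise $s\le\bar s:=(\sigma^2+m^2)^{1/2}$, and Markov's inequality gives $Q_u((-\infty,2\bar s])\ge3/4$. Applying \eqref{eq:tail} with $g(y)=e^{c(y_+\wedge2\bar s)}-1$, we get
\[
\tfrac34M_Q(u)\le\E\big[e^{uY}\II\{Y\le2\bar s\}\big]\le1+\E g(Y)\le1+2Cc\bar s .
\]
Jensen's inequality and \eqref{eq:R1} give $M_R(u)\ge e^{-2c\rho}$. By Lemma~\ref{lem:rw}(c), $\dot\mu(u)\ge\frac34e^{-2c\rho}\bar s^2/(1+2Cc\bar s)$. This expression increases with $\bar s$, and $\bar s\ge\sigma$.

For the third, the first inequality in \eqref{eq:gammalow} holds at every point of $[0,u]$, so $|\gamma|\le\gamma+4\rho+2\mu$ there. Also, \eqref{eq:tail} with $g(y)=e^{uy_+}-1$ gives $M_Q(u)\le1+Cu/\delta\le e^{z_0}$. Integrating,
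\[
\int_0^u\Gamma_Q(w)\,dw\le\log\frac{\dot\mu(u)}{\sigma^2}+4c\rho+2\psi_Q(u)
\le\log\frac{\ell^2}{\sigma^2\delta^2}+4c\rho+2z_0\le\ell+z_0+2\log\ell\le3\ell .\qedhere
\]
\end{proof}

\section{Multi-parameter and subgaussian bases}
We prove Theorem~\ref{thm:multi}. Its part (ii) with $k=1$ is the upper bound in Theorem~\ref{thm:sg}.

Let $R$ be as in Lemma~\ref{lem:rw}, and let $f$ be either $\psi_Q$ or $\psi_R$. Since $f$ is convex with $f(0)=0$, for all $s,t>0$ we have
\begin{equation}\label{eq:convex}
f(u)\ge-\frac{f(-tu)}t,\qquad \pm\ip h{\nabla f(u)}\le\frac{f(u\pm sh)-f(u)}s .
\end{equation}
We use these inequalities to find one interval that contains $\ip h{\nabla f(u)}$ for both choices of $f$. By Lemma~\ref{lem:rw}(c), its length bounds $|\gamma_Q(u;h,v)|$. Rescaling $v$ does not change $\gamma_Q(u;h,v)$.

\begin{proof}[Proof of Theorem~\ref{thm:multi}(i)]
Scale $v$ to lie on the boundary of $\cW\cap(-\cW)$, so that $\sigma_v\ge\sigma$. Let $\varepsilon\in(0,1]$ and $w\in(1-\varepsilon)\cW$. The tail assumption gives
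\[
M_Q(w)\le1+\int_0^\infty(1-\varepsilon)e^{(1-\varepsilon)t}\,Ce^{-t}dt\le C/\varepsilon .
\]
Since $w\pm\frac\varepsilon2v\in(1-\frac\varepsilon2)\cW$, Lemma~\ref{lem:rw}(b) with $\eta=\varepsilon/2$ gives $M_R(w)\le C(1+16/\sigma^2)/\varepsilon^3$. Put $b=\log(8C(1+16/\sigma^2))$. Both choices of $f$ then satisfy
\begin{equation}\label{eq:env}
f(w)\le b+3\log\frac1{2\varepsilon}\qquad\text{for }w\in(1-\varepsilon)\cW .
\end{equation}
The point $-u/(2\lambda)$ lies in $\frac12\cW$, so \eqref{eq:convex} and \eqref{eq:env} give $f(u)\ge-2\lambda b$.

Next take $s=s_+\bar\ell/(\bar\ell+3)$. By convexity of $\cW$,
\[
u+sh=\frac3{\bar\ell+3}\,u+\frac{\bar\ell}{\bar\ell+3}\,(u+s_+h)\in\Big(1-\frac{3\delta}{\bar\ell+3}\Big)\cW .
\]
Note that $\bar\ell=3\log(1/\delta)+3\lambda b>6$. Hence
\[
f(u+sh)-f(u)\le\bar\ell+3\log\frac{\bar\ell+3}6\le\bar\ell+3\log\frac{\bar\ell}4 .
\]
Using \eqref{eq:convex} and $\log t\le t/e$,
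\[
s_+\ip h{\nabla f(u)}\le\Big(1+\frac3{\bar\ell}\Big)\Big(\bar\ell+3\log\frac{\bar\ell}4\Big)
\le\bar\ell+3\log\bar\ell+3-3\log4+\frac9{4e}\le\bar\ell+3\log\bar\ell .
\]
The same argument applies to $-h$ and $s_-$. So $\ip h{\nabla f(u)}$ lies in $(\bar\ell+3\log\bar\ell)\cdot[-1/s_-,1/s_+]$, an interval of the claimed length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(ii)]
By scaling, assume $\tau=\|h\|=\|v\|=1$. Then $\sigma\le1$, and Lemma~\ref{lem:rw}(b) with $\eta=1$ gives $M_R(w)\le3\sigma^{-2}e^{(\|w\|+1)^2/2}$. Both choices of $f$ therefore satisfy
\[
f(w)\le\Phi(w):=\|w\|^2/2+\|w\|+q^2/2 .
\]
Taking $t=q/\|u\|$ in \eqref{eq:convex} gives $f(u)\ge-(q+1)\|u\|$, which also holds for $u=0$. By \eqref{eq:convex}, for any $s>0$ both values of $\ip h{\nabla f(u)}$ lie in an interval of length
\[
\frac{\Phi(u+sh)+\Phi(u-sh)+2(q+1)\|u\|}s\le s+2+\frac{(\|u\|+q)^2+4\|u\|}s .
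\]
Here we used the parallelogram law and $\|u\pm sh\|\le\|u\|+s$. For $s=\|u\|+q+2$ the last numerator is at most $s^2$. The length is then at most $2s+2=2\|u\|+2q+6$.
\end{proof}

\section{Lower bounds on the stretch function}
The idea of leaving large gaps in the support comes from the subgaussian lower bound of \cite{LAS24}, which uses atoms at powers of two. To get sharp constants we use much wider gaps and keep a density beyond each gap.

\begin{lemma}\label{lem:gap}
Let $b\ge1$ and $r\ge2b$. Let $P$ be a distribution on $\R$ with finite third absolute moment and mean $m\in[0,b]$. Suppose that $P((b,r))=0$, $p:=P([r,\infty))>0$ and $\int y_-^3\,P(dy)\le8$. Then
\[
\frac{\int(y-m)^3P(dy)}{\int(y-m)^2P(dy)}\ge r-b-\frac{90b^2}{pr}.
\]
\end{lemma}
\begin{proof}
For $y\le b$ we have $|y-m|\le b+y_-$. By Minkowski's inequality, $N_j:=\int_{y\le b}|y-m|^jP(dy)\le(b+2)^j\le(3b)^j$ for $j=2,3$. Also, $F:=\int_{y\ge r}(y-m)^2P(dy)\ge pr^2/4$. The ratio in the statement is at least
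\[
\frac{(r-m)F-N_3}{F+N_2}=r-m-\frac{(r-m)N_2+N_3}{F+N_2}\ge r-b-\frac{9b^2r+27b^3}{pr^2/4}.
\]
Now use $b\le r/2$.
\end{proof}

We apply the lemma to $P=Q_u$ with $u\ge0$ and $Q$ centered. Then $m\ge0$ and $\int y_-^3\,dQ_u\le\int y_-^3\,dQ$. The last integral is at most $3$ for all the bases below.

\subsection{Proof of Theorem~\ref{thm:lb}}
\begin{lemma}\label{lem:laplace}
There is a universal $\delta_1>0$ such that the following holds for $\delta\in(0,\delta_1]$. Let $L=\log(1/\delta)$, $1\le a\le L$, $z=3L+\log L-5\log a$ and $r=z/\delta$. If $[0,1]\cup[r,2r]\subseteq S\subseteq[0,a]\cup[r,\infty)$, then $\Gamma_{Q^S}(1-\delta)\ge(z-361)/\delta$.
\end{lemma}
\begin{proof}
Write $Q=Q^S$ and $u=1-\delta$. The estimates below hold for all sufficiently small $\delta$, uniformly in $a$ and $S$. We have $2L\le z\le4L$ and $e^{-z}=\delta^3a^5/L$. On $S\setminus\{0\}$, the measure $e^{uy}Q(dy)$ has density $\frac12e^{-\delta y}$. Hence $F_j:=\int_{y\ge r}y^je^{uy}Q(dy)$ satisfies
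\[
\frac{\delta^2a^5}{4L}\le\frac{e^{-z}-e^{-2z}}{2\delta}\le F_0\le F_1\le\frac{(z+1)e^{-z}}{2\delta^2}\le\frac52\delta L^5\le\frac12 .
\]
Splitting the line at $0$ and $a$ gives $1\le M_Q(u)\le1+a/2+F_0\le2a$ and $\mu(u)\le a^2/4+F_1\le a^2$. We can therefore apply Lemma~\ref{lem:gap} with $b=a^2\le L^2\le1/\delta\le r/2$. Here $p=F_0/M_Q(u)\ge\delta^2a^4/(8L)$, so $pr\ge\delta b^2/4$. The lemma gives $\Gamma_Q(u)\ge r-1/\delta-360/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $Q\in\cP$ we have $\sigma^2\ge1/7$ and $\rho\le84$. So $\ell\le3\log(1/\delta)+O(1)$ uniformly over $\cP$, and Theorem~\ref{thm:ub} gives the upper bounds in both claims. Lemma~\ref{lem:laplace} with $a=1$ and $S=[0,1]\cup[r,2r]$ gives the lower bound in the first claim.

For the second claim, let $a_1=1$. Given $a_j$, choose $\varepsilon_j\le\delta_1\wedge(1/j)$ so small that $L_j=\log(1/\varepsilon_j)\ge a_j^j$. Let $r_j>a_j$ be the value of $r$ in Lemma~\ref{lem:laplace} for $(\delta,a)=(\varepsilon_j,a_j)$, and set $a_{j+1}=2r_j$. The set $S=[0,1]\cup\bigcup_j[r_j,2r_j]$ satisfies the hypothesis of that lemma for every $j$. Thus $Q=Q^S$ satisfies
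\[
\varepsilon_j\Gamma_Q(1-\varepsilon_j)\ge3L_j+(1-5/j)\log L_j-361 .
\]
Since $S$ has infinite Lebesgue measure, $M_Q(\pm1)=\infty$, and hence $\cU_Q=(-1,1)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:sg}}
By scaling, take $\tau=1$. Let $Z$ be standard normal, and let $Q$ be the law of $Z\,\II\{|Z|\in S\}$. This law is symmetric and $M_Q(u)\le\E\cosh(uZ)=e^{u^2/2}$, so it is $1$-subgaussian.

Fix $a\ge1$ and suppose that $[r,2r]\subseteq S\subseteq[0,a]\cup[r,\infty)$. We claim that there is $r_0(a)\ge2(a+3)$, independent of $S$, such that for $r\ge r_0(a)$,
\begin{equation}\label{eq:sgclaim}
\Gamma_Q(u)\ge r-91(a+3)^2\qquad\text{for some }0<u\le\bar u:=r/2+a+2 .
\end{equation}
Let $p(u)=Q_u([r,\infty))$. For large $r$ we have $p(0)<1/r$. At $\bar u$, integrating over $[r,r+1]$ gives
\[
\int_{y\ge r}e^{\bar uy}Q(dy)\ge\frac{e^{\bar ur-(r+1)^2/2}}{\sqrt{2\pi}}=\frac{e^{(a+1)r-1/2}}{\sqrt{2\pi}},
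\qquad\text{while}\qquad
\int_{y<r}e^{\bar uy}Q(dy)\le e^{ar/2+a(a+2)} .
\]
So $p(\bar u)>1/r$ for large $r$. By continuity, $p(u)=1/r$ for some $u\in(0,\bar u)$. For large $r$ we also have $u\le3r/4$, so $uy-y^2/2\le-y^2/8$ when $y\ge2r$. Consequently,
\[
\mu(u)\le a+2r\,p(u)+\int_{2r}^\infty ye^{-y^2/8}dy\le a+3 .
\]
Lemma~\ref{lem:gap} with $b=a+3$ proves \eqref{eq:sgclaim}.

Now set $a_1=1$, $r_j=r_0(a_j)\vee ja_j^2$, $a_{j+1}=2r_j$ and $S=\bigcup_j[r_j,2r_j]$. By \eqref{eq:sgclaim}, there are $u_j>0$ with $u_j\le(\frac12+O(1/j))r_j$ and $\Gamma_Q(u_j)\ge(1-O(1/j))r_j$. Since $\Gamma_Q$ is continuous on $\R$ and $r_j\to\infty$, we have $u_j\to\infty$. Hence $\limsup_{u\to\infty}\Gamma_Q(u)/u\ge2$, and the upper bound gives equality. \hfill$\Box$

\section{Bandit algorithm}
We first show that the confidence sets are valid and small, then prove Theorem~\ref{thm:regret}, and then Theorem~\ref{thm:regretlb}. An auxiliary potential lemma is given at the end.

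\subsection{The confidence set}
Fix $T$ and a parameter $\theta_\star$ with margin at least $\delta\in(0,1]$. Let $J=[-c_2+\delta/2,c_1-\delta/2]$. By Theorem~\ref{thm:ub} and Proposition~\ref{prop:var}, there are $K,\kappa\ge1$ with $K\le A'\log(e/\delta)/\delta$ and $\kappa\le A'$ such that
\begin{equation}\label{eq:J}
\Gamma_Q(u)\le K,\qquad\int y^2Q_u(dy)\le K^2,\qquad\dot\mu(u)\ge1/\kappa\qquad\text{for all }u\in J .
\end{equation}
Here $A'$ depends only on $c_1,c_2,C_1,C_2$ and a lower bound on $\sigma$. In particular, $|\mu|\le K$, $\dot\mu\le K^2$ and $|\ddot\mu|\le K^3$ on $J$.

Equip $\R^d$ with the norm $\|\theta\|_\cX=\max_{x\in\cX}|\ip x\theta|$. In this norm $\Theta$ has diameter at most $D=1\vee(c_1+c_2)$. Let $\cD=\frac12(\Theta-\theta_\star)$. The factor $\frac12$ ensures that $\ip x{\theta_\star+\Delta}\in J$ for all $x\in\cX$ and $\Delta\in\cD$, which is why only the margin of $\theta_\star$ will matter. Write $u_t=\ip{X_t}{\theta_\star}$, and define
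\[
\Lambda_t(\Delta)=\log\frac{p_t(\theta_\star+\Delta)}{p_t(\theta_\star)},\qquad
H_t(\Delta)=\sum_{s<t}\Bh(u_s,u_s+\ip{X_s}\Delta),
\]
where $\Bh$ is the Bhattacharyya distance. By Taylor's theorem,
\begin{equation}\label{eq:bh}
\Bh(u,u'):=\frac{\psi(u)+\psi(u')}2-\psi\Big(\frac{u+u'}2\Big)\ge\frac{(u-u')^2}8\min_{[u\wedge u',\,u\vee u']}\dot\mu .
\end{equation}
Finally, set $G=4KT/\alpha$, $N=(1+2DG)^d$ and $\beta=2\log(3eN/\alpha)$. The next proof combines a standard exponential inequality for likelihood ratios (see, e.g., \cite{Zha06}) with the volume argument used in \cite{LYJ24}.

\begin{lemma}\label{lem:conf}
With probability at least $1-\alpha$, for all $t\le T$ we have $\theta_\star\in\cC_t$ and
\[
\tfrac12(\cC_t-\theta_\star)\subseteq\cD_t:=\{\Delta\in\cD:H_t(\Delta)\le\beta\}.
\]
\end{lemma}
\begin{proof}
We intersect three events, each of probability at least $1-\alpha/3$.

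First, $\int p_t\,d\pi/p_t(\theta_\star)$ is a nonnegative martingale with mean one. By Ville's inequality it stays below $3/\alpha$, and then $\theta_\star\in\cC_t$ for all $t$.

Second, $\sum_{s\le T}|Y_s|\le3KT/\alpha$ by \eqref{eq:J} and Markov's inequality. On this event, $\Lambda_t$ is $G$-Lipschitz on $\cD$ for $t\le T$. The function $H_t$ is $KT$-Lipschitz on $\cD$, so $\Lambda_t/2+H_t$ is also $G$-Lipschitz.

Third, if $Y\sim Q_u$, then $\E\exp\big(\frac12[(u'-u)Y-\psi(u')+\psi(u)]\big)=e^{-\Bh(u,u')}$. So $\exp(\Lambda_t(\Delta)/2+H_t(\Delta))$ is a martingale with mean one for each fixed $\Delta\in\cD$. The set $\cD$ contains a $(1/G)$-net of size at most $N$. By Ville's inequality and a union bound, $\Lambda_t/2+H_t\le\log(3N/\alpha)$ on this net for all $t$.

On the intersection of the three events,
\begin{equation}\label{eq:unif}
\Lambda_t(\Delta)/2+H_t(\Delta)\le\beta/2\qquad\text{for all }\Delta\in\cD\text{ and }t\le T .
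\end{equation}
Let $\eta=1/(1+2DG)\le1/2$. The set $\theta_\star+\eta(\Theta-\theta_\star)$ has $\pi$-measure $1/N$. By the Lipschitz bound, $p_t\ge p_t(\theta_\star)/e$ on this set. Hence $\int p_t\,d\pi\ge p_t(\theta_\star)/(eN)$, and every $\theta\in\cC_t$ has $\Lambda_t(\theta-\theta_\star)\ge-\beta/2$. Since $\Lambda_t$ is concave and vanishes at zero, $\Delta=\frac12(\theta-\theta_\star)$ has $\Lambda_t(\Delta)\ge-\beta/4$. Now \eqref{eq:unif} gives $H_t(\Delta)\le\beta$.
\end{proof}

\subsection{Proof of the regret upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Work on the event of Lemma~\ref{lem:conf}. As in \cite{RV13}, we bound the regret through the widths $\omega_t=\sup_{\Delta\in\cD_t}|\ip{X_t}\Delta|$. Put $\nu_t=\dot\mu(u_t)$, $\nu_\star=\dot\mu(u_\star)$ and $g_t=u_\star-u_t\ge0$. Optimism gives $u_\star\le\ip{X_t}{\theta_t}+t^{-2}$, so $g_t\le2\omega_t+t^{-2}$.

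Since $\dot\mu$ is $K^3$-Lipschitz on $J$, it is at most $(\nu_\star\wedge\nu_t)+K^3g_t$ on $[u_t,u_\star]$. Therefore
\[
\mu(u_\star)-\mu(u_t)\le\sqrt{\nu_\star\nu_t}\,g_t+K^3g_t^2\le2\sqrt{\nu_\star\nu_t}\,\omega_t+8K^3\omega_t^2+3K^3t^{-2}.
\]
Let $\cT=\{t\le T:\omega_t\le1/K\}$. For $t\notin\cT$ we have $\sqrt{\nu_\star\nu_t}\,\omega_t\le K^2\omega_t\le K^3\omega_t^2$. Summing over $t$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:dec}
\regret(T)\le2\Big(\nu_\star T\sum_{t\in\cT}\nu_t\omega_t^2\Big)^{1/2}+10K^3\sum_{t\le T}\omega_t^2+5K^3 .
\end{equation}
We bound both sums with Lemma~\ref{lem:epl}. Let $\Delta\in\cD_t$. By \eqref{eq:J} and \eqref{eq:bh}, $\sum_{s\le t}\ip{X_s}\Delta^2\le8\kappa\beta+D^2$. The lemma with $a_t=X_t$, $W=8\kappa\beta+D^2$ and $b=T$ gives
\[
\sum_{t\le T}\omega_t^2\le2(8\kappa\beta+D^2)\,d\log(1+T).
\]
The sets $\cD_t$ decrease with $t$. So $|\ip{X_s}\Delta|\le\omega_s\le1/K$ whenever $s\le t$ and $s\in\cT$. Since $\log\dot\mu$ is $K$-Lipschitz on $J$, for such $s$ we have $\dot\mu\ge\nu_s/e$ between $u_s$ and $u_s+\ip{X_s}\Delta$. Take $a_s=\sqrt{\nu_s}X_s\II\{s\in\cT\}$. Then \eqref{eq:bh} gives $\sum_{s<t}\ip{a_s}\Delta^2\le8e\beta$, and $\ip{a_t}\Delta^2\le\nu_t/K^2\le1$. The lemma with $W=8e\beta+1$ and $b=TK^2D^2$ gives
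\[
\sum_{t\in\cT}\nu_t\omega_t^2\le2(8e\beta+1)\,d\log(1+TK^2D^2).
\]
If $A$ is large enough in terms of $A'$ and $D$, then $\beta/d$ and $\log(1+TK^2D^2)$ are at most universal multiples of $\iota$, and $K\le A'\iota/\delta$. Substituting into \eqref{eq:dec} proves the theorem.
\end{proof}

\subsection{Proof of the regret lower bound}
We bound the information that the learner can collect before it finds an arm correlated with the parameter. Arguments of this kind are used for the burn-in cost of ridge bandits in \cite{RHJR23}. The base below has a mean that rises from $O(1)$ to order $\log(1/\delta)/\delta$ over an interval of length $3\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:regretlb}]
Let $n=d-1$, $L=\log(1/\delta)$ and $r=L/\delta$. Take $Q=Q^S$ with $S=[0,1]\cup[r,\infty)$. Throughout, $\delta$ is below a sufficiently small universal constant.

\emph{The base.} At $u=1-\delta$, the measure $e^{uy}Q(dy)$ gives mass $e^{-L}/(2\delta)=1/2$ to $[r,\infty)$. Its total mass is at most $2$, and its integral of $y_-$ is at most $1/2$. Hence $\mu(1-\delta)\ge(r-1)/4$. For $0\le u\le1-4\delta$,
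\[
\int y^2Q_u(dy)\le1+\frac16+\frac12\int_r^\infty y^2e^{-4\delta y}dy=\frac76+\frac{\delta(16L^2+8L+2)}{128}\le2 .
\]
So $\mu\le\sqrt2$ and $\dot\mu\le2$ on this interval. The divergence $\mathrm{KL}(Q_u\|Q_{u'})$ equals $\psi(u')-\psi(u)-(u'-u)\mu(u)$. Consequently,
\begin{equation}\label{eq:flat}
\mu(1-\delta)-\mu(u)\ge r/5,\qquad \mathrm{KL}(Q_u\|Q_{u'})\le(u-u')^2\qquad\text{for }u,u'\in[0,1-4\delta].
\end{equation}

\emph{The instances.} Let $\cX=\{(1,\xi):\xi\in\{\pm1\}^n\}$. For $\zeta\in\{\pm1\}^n$, let $\theta_\zeta=(1-7\delta,6\delta\zeta/n)$. Arm $\xi$ then has natural parameter
\[
u(\xi,\zeta)=1-7\delta+6\delta\ip\xi\zeta/n\in[1-13\delta,1-\delta].
\]
Thus $u_\star=1-\delta$ and the margin is $\delta$. Call $\xi$ \emph{good} if $\ip\xi\zeta>n/2$, which is equivalent to $u(\xi,\zeta)>1-4\delta$. Let $E$ be the event that a good arm is played in the first $T$ rounds. Outside $E$, \eqref{eq:flat} gives $\regret(T)\ge Tr/5$. It suffices to show that $\PP(E)\le1/2$ when $\zeta$ is uniformly random.

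\emph{Clipping.} Consider the modified environment in which arm $\xi$ has reward law $Q_{u(\xi,\zeta)\wedge(1-4\delta)}$. It can be coupled to agree with the original environment up to and including the first choice of a good arm. So $\PP(E)$ is the same in both, and we work in the modified one.

\emph{Information.} Let $\mathcal H$ be the history of the first $T$ rounds. Flipping one coordinate of $\zeta$ moves every clipped parameter by at most $12\delta/n$. By \eqref{eq:flat} and the chain rule, the two resulting laws of $\mathcal H$ have divergence at most $144T\delta^2/n^2$ in either order. By convexity of the divergence, the same number bounds the conditional mutual information $I(\zeta_j;\mathcal H\mid\zeta_{-j})$. Since the coordinates of $\zeta$ are independent,
\[
I(\zeta;\mathcal H)=\sum_{j=1}^nI(\zeta_j;\mathcal H\mid\zeta_{<j})\le\sum_{j=1}^nI(\zeta_j;\mathcal H\mid\zeta_{-j})\le\frac{144T\delta^2}n\le0.0144\,n .
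\]
Under the product of the marginal laws of $\zeta$ and $\mathcal H$, Hoeffding's inequality and a union bound show that $E$ has probability at most $Te^{-n/8}$. Since $n\ge64L$ is large, $\log T\le2\log n+2L\le n/16$. This probability is therefore at most $e^{-n/16}$. The data processing inequality, applied to the indicator of $E$, gives $I(\zeta;\mathcal H)\ge\PP(E)\,n/16-\log2$. Hence
\[
\PP(E)\le16\cdot0.0144+\frac{16\log2}n\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Auxiliary lemma}
The following is a coordinate-free form of the elliptical potential lemma \cite{APS11}.

\begin{lemma}\label{lem:epl}
Let $a_1,\dots,a_T\in\R^d$, let $\cD_1,\dots,\cD_T\subseteq\R^d$ be nonempty, and let $W,b>0$. Suppose that for every $t$ and $\Delta\in\cD_t$ we have $\sum_{s\le t}\ip{a_s}\Delta^2\le W$ and $\sum_{s\le T}\ip{a_s}\Delta^2\le bW$. Then
\[
\sum_{t\le T}\sup_{\Delta\in\cD_t}\ip{a_t}\Delta^2\le2Wd\log(1+b).
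\]
\end{lemma}
\begin{proof}
After projecting onto their span, we may assume that the $a_t$ span $\R^d$. Let $V_t=b^{-1}\sum_{s\le T}a_sa_s^\top+\sum_{s\le t}a_sa_s^\top$. Every $\Delta\in\cD_t$ has $\Delta^\top V_t\Delta\le2W$. By Cauchy--Schwarz and the matrix determinant lemma,
\[
\ip{a_t}\Delta^2\le2W\,a_t^\top V_t^{-1}a_t=2W\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le2W\log\frac{\det V_t}{\det V_{t-1}}.
\]
Sum over $t$ and use $V_T=(1+b)V_0$.
\end{proof}

\end{document}
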